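\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\BL}{\mathcal{B}_b(\mathsf{U})\cap\mathrm{Lip}(\mathsf{U})}

\begin{document}

\title{A Short Proof of the Error Bound for Multilevel Particle MCMC\\
for Partially Observed Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the multilevel particle Markov chain Monte Carlo method of Jasra,
Kamatani, Law and Zhou for the static parameters of a partially observed
diffusion. The method estimates the change in a posterior expectation between
discretization levels $h<h'$ by a difference of two self-normalized averages. Its
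main theorem bounds the mean square error after $N$ iterations by
$C(h')^{\beta}/N$. We give a short, self-contained proof. After one weight is
rescaled and one test function is shifted, the error is bounded, for every
realization of the chain, by two ordinary centred averages. The argument uses only
the triangle and Cauchy--Schwarz inequalities and a geometric series. It needs no
expansion of a double difference of ratios, no spectral theory and no induction
over the observations, and it removes the hypothesis that the chain is reversible.
\end{abstract}

\section{Introduction}

A diffusion observed with noise at discrete times is a basic example of a hidden
Markov model; see \cite{cappe} for the general theory. Its transition density is
rarely available, so Bayesian inference for a static parameter $\theta$ is usually
based on a time discretization. A step size $h$ then gives a posterior $\pi_h$ for
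$\theta$ and the hidden states $X_{0:n}$. Expectations $\pi_h(\varphi)$ can be
approximated by particle Markov chain Monte Carlo (PMCMC) \cite{andrieu}, at a cost
per iteration that grows as $h\to0$.

Multilevel Monte Carlo \cite{giles,heinrich} reduces the total cost. For step sizes
$h_0>\cdots>h_L$ one writes
\begin{equation}\label{eq:telescope}
\pi_{h_L}(\varphi)=\pi_{h_0}(\varphi)
+\sum_{l=1}^L\{\pi_{h_l}(\varphi)-\pi_{h_{l-1}}(\varphi)\}
\end{equation}
and estimates the terms independently, with few samples at the fine levels. Jasra,
Kamatani, Law and Zhou \cite{jklz} estimate $\pi_h(\varphi)-\pi_{h'}(\varphi)$ by
running PMCMC on an approximate coupling of the two posteriors and reweighting the
output twice. Their main result, \cite[Theorem 3.1]{jklz}, is that $N$ iterations
give a mean square error (MSE) of at most $C(h')^\beta/N$. The difficulty is to
obtain the factors $(h')^\beta$ and $1/N$ together, because the estimator is a
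difference of ratios with different random denominators.

The proof in \cite{jklz} has three parts. The first is an induction on $n$, which
shows that the two weighted integrands are close. The second is a variance bound
for the chain, deduced from reversibility and the spectral gap theorem of Roberts
and Rosenthal \cite{rr}. The third is the passage from averages to ratios, for
which the reader is referred to calculations in \cite{mlpf}. Such calculations are
customarily done by expanding a double difference of ratios into six terms; see
\cite[Lemma C.5]{mlpf} and its use in \cite[Lemma C.10]{anti}. The argument of
\cite{jklz} is reused, still with reversibility, in \cite{mimcmc}. The method has
since been extended to fractional noise \cite{fbm}, McKean--Vlasov equations
\cite{jw,nw} and noiseless data \cite{snj}. The analyses in \cite{chada,jlx}
concern different estimators, whose level differences are not self-normalized.

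In this article we prove \cite[Theorem 3.1]{jklz} without the expansion. A
self-normalized average is unchanged when its weight is multiplied by a constant,
and it moves by $s$ when $s$ is added to its test function. We use these two
freedoms to make the two denominators, and also the two numerators, have equal
means. The error is then a single difference of quotients, controlled by two
centred averages of small functions. We have not seen this step in the literature
on the method. The other two parts also shorten. The induction is replaced by one
application of the coupling assumption to the whole likelihood, and the spectral
gap theorem by one application of Cauchy--Schwarz.

The remaining ingredients are known. The identity for a single difference of
quotients is standard in importance sampling and particle filtering
\cite{agapiou,delmoral}. Our variance bound for the chain is the finite-sample form
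of \cite[eq.~(23)]{lmn}, obtained there by regeneration and Cauchy--Schwarz,
following \cite{bll}. The contraction behind it is an instance of the principle
that Dobrushin's coefficient controls the contraction of divergences \cite{dlm}. We
prove what we need of these facts, which takes a few lines.

Section \ref{sec:model} fixes the model. Section \ref{sec:method} recalls the
estimator, proves the theorem and then recovers the cost bound of \cite{jklz}. Two
short estimates used in the proof are in the appendix.

\section{Model}\label{sec:model}

Let $\theta\in\Theta\subseteq\mathbb{R}^{d_\theta}$ have prior density $\pi_\theta$,
and let $X_t\in\mathsf{X}=\mathbb{R}^d$ solve
$$
dX_t=a_\theta(X_t)\,dt+b_\theta(X_t)\,dB_t,
$$
where $B$ is a Brownian motion and $X_0$ has density $f_\theta$. The data
$y_1,\dots,y_n$ are fixed throughout, with $n\geq1$ arbitrary. Given $\theta$ and
the diffusion, the observations are independent and the $p$-th has density
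$g_\theta(X_p,\cdot)$. A discretization with step $h$ has transition density
$f_{\theta,h}$ over one unit of time. On $\mathsf{U}=\Theta\times\mathsf{X}^{n+1}$
the likelihood and the posterior are
$$
\ell(\theta,x_{0:n})=\prod_{p=1}^n g_\theta(x_p,y_p),\qquad
\pi_h(\theta,x_{0:n})\propto\ell(\theta,x_{0:n})\,\pi_\theta(\theta)f_\theta(x_0)
\prod_{p=1}^n f_{\theta,h}(x_{p-1},x_p).
$$
The posterior for the exact diffusion is denoted by $\pi$. We write
$\mu(f)=\int f\,d\mu$, and $\mathcal{B}_b$ and $\mathrm{Lip}$ for the bounded
measurable and the Lipschitz real-valued functions.

\section{Method and Analysis}\label{sec:method}

\subsection{Method}

The construction is that of \cite{jklz}. Fix $h<h'$ and write $z_p=(x_p,x_p')$. Let
$\nu_\theta$ couple $f_\theta$ with itself, and let $Q_{\theta,h,h'}$ couple the
transitions $f_{\theta,h}$ and $f_{\theta,h'}$. On
$\mathsf{V}=\Theta\times\mathsf{X}^{2n+2}$ these define the coupled prior
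$$
\Q(d\theta,dz_{0:n})=\pi_\theta(\theta)d\theta\,\nu_\theta(dz_0)
\prod_{p=1}^n Q_{\theta,h,h'}(z_{p-1},dz_p).
$$
A function $\varphi$ on $\mathsf{U}$ gives two functions on $\mathsf{V}$, which we
write as $\varphi=\varphi(\theta,x_{0:n})$ and $\varphi'=\varphi(\theta,x_{0:n}')$.
The target and the importance weights are
$$
d\pi_{h,h'}=\frac{G\,d\Q}{\Q(G)},\qquad H_1=\frac{\ell}{G},\qquad
H_2=\frac{\ell'}{G},\qquad\text{where}\quad
G=\prod_{p=1}^n\max\{g_\theta(x_p,y_p),g_\theta(x_p',y_p)\}.
$$

One simulates a Markov chain $W^1,W^2,\dots$ on a space $(\mathsf{W},\mathcal{W})$,
with kernel $K$ and invariant law $\eta$. As in \cite{jklz}, it is started from
$\eta$. Each state determines a point $(\theta,z_{0:n})\in\mathsf{V}$, whose law
under $\eta$ is $\pi_{h,h'}$. For PMCMC this point consists of the current
parameter and the selected particle path. We regard functions on $\mathsf{V}$ as
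functions on $\mathsf{W}$, so that $\eta(f)=\pi_{h,h'}(f)$, and we set
$$
\eta^N(f)=\frac1N\sum_{i=1}^Nf(W^i),\qquad \|f\|_2=\eta(f^2)^{1/2}.
$$
For a probability measure $\mu$ on $\mathsf{W}$ let
$$
\Delta(\mu)=\frac{\mu(\varphi H_1)}{\mu(H_1)}-\frac{\mu(\varphi'H_2)}{\mu(H_2)}.
$$
The quantity of interest is $\Delta(\eta)=\pi_h(\varphi)-\pi_{h'}(\varphi)$, and
the estimator of \cite{jklz} is $\Delta(\eta^N)$.

\subsection{Analysis}

Constants may depend on $n$ and the data, but never on $h$, $h'$ or $N$.

\begin{itemize}
\item[({\bf A1})] There are $0<\underline{C}<\overline{C}<+\infty$ such that, for
$1\leq p\leq n$, the map $(\theta,x)\mapsto g_\theta(x,y_p)$ is Lipschitz with
values in $[\underline{C},\overline{C}]$.
\item[({\bf A2})] There is a $\beta>0$ such that each $\varphi\in\BL$ satisfies
$\Q(|\varphi-\varphi'|^2)\leq C(h')^\beta$ for some $C<+\infty$.
\item[({\bf A3})] There are a constant $\xi\in(0,1)$ and a probability measure
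$\nu$ such that $K(w,A)\geq\xi\nu(A)$ for all $w\in\mathsf{W}$ and
$A\in\mathcal{W}$. The measure $\nu$ may depend on $h,h'$.
\end{itemize}

Each of these is implied by the assumption with the same label in \cite{jklz}. Our
(A2) is the case $k=n$, $q=2$ of theirs, with the same $\beta$. Our (A3) is their
Doeblin condition, without the requirement of reversibility.\footnote{In
\cite{jklz} the condition is stated for bounded Lipschitz test functions,
necessarily non-negative, and is then used and verified in the form (A3). The two
forms agree on the Borel sets of a metric space: for closed $F$ one has
$(1-k\,\mathrm{dist}(\cdot,F))^+\downarrow 1_F$ as $k\to\infty$, and finite Borel
measures are inner regular with respect to closed sets.}

\begin{theorem}[{\cite[Theorem 3.1]{jklz}}]\label{thm:main}
Under (A1-3), each $\varphi\in\BL$ admits a constant $C<+\infty$ such that, for all
$h<h'$ and $N\geq1$,
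$$
\E\big[\big(\Delta(\eta^N)-\Delta(\eta)\big)^2\big]\leq\frac{C(h')^\beta}{N}.
$$
\end{theorem}

\begin{proof}
By scaling we may assume $|\varphi|\leq1$. By (A1), both weights take values in
$[c,1]$, where $c=(\underline{C}/\overline{C})^n$. For real numbers $r,s$ put
$$
u_{r,s}=(\varphi-s)H_1-r\varphi'H_2,\qquad v_r=H_1-rH_2 .
$$
For any probability measure $\mu$, with $m(\mu)=\mu(\varphi'H_2)/\mu(H_2)$, we have
\begin{equation}\label{eq:identity}
\mu(H_1)\{\Delta(\mu)-s\}=\mu(u_{r,s})-m(\mu)\,\mu(v_r),
\end{equation}
because the two terms in $r$ on the right cancel. Since $|m(\mu)|\leq1$, this gives
\begin{equation}\label{eq:key}
c\,|\Delta(\mu)-s|\leq|\mu(u_{r,s})|+|\mu(v_r)|.
\end{equation}
We use \eqref{eq:key} twice. First take $\mu=\eta$ and $(r,s)=(1,0)$ to get
\begin{equation}\label{eq:small}
|\Delta(\eta)|\leq D/c,\qquad\text{where}\quad
D=\|\varphi H_1-\varphi'H_2\|_2+\|H_1-H_2\|_2 .
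\end{equation}
Now choose
$$
r=\eta(H_1)/\eta(H_2),\qquad s=\Delta(\eta),
$$
and write $u=u_{r,s}$, $v=v_r$. Both functions are centred: $\eta(v)=0$ by the
choice of $r$, and then $\eta(u)=0$ by \eqref{eq:identity} with $\mu=\eta$. Both
are small: $|r-1|=|\eta(H_1-H_2)|/\eta(H_2)\leq D/c$, so comparison with $u_{1,0}$
and $v_1$ gives
$$
\|u\|_2+\|v\|_2\leq D+|s|+2|r-1|\leq 4D/c .
$$
Apply \eqref{eq:key} with $\mu=\eta^N$, and bound the two centred averages by
Proposition \ref{prop:chain}:
$$
\E\big[\big(\Delta(\eta^N)-\Delta(\eta)\big)^2\big]^{1/2}
\leq\frac{2(\|u\|_2+\|v\|_2)}{c\sqrt{\xi N}}\leq\frac{8D}{c^2\sqrt{\xi N}} .
$$
Finally, $D^2\leq C(h')^\beta$ by Lemma \ref{lem:weights}, applied to $\varphi$ and
to the constant function $1$.
\end{proof}

The constant depends on $n$, as it does in \cite{jklz}. We do not address the
conjecture made there that this dependence can be removed.

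\subsection{Multilevel Considerations}

This subsection plays no part in the proof of Theorem \ref{thm:main}. It checks
that the cost bound \cite[Corollary 3.1]{jklz} also holds without reversibility.
Let $h_l=2^{-l}$. Estimate the terms of \eqref{eq:telescope} with independent
stationary chains of lengths $N_0,\dots,N_L$, each satisfying (A3). Level $0$ uses
a plain average, and level $l\geq1$ uses $\Delta(\eta^{N_l})$ with
$(h,h')=(h_l,h_{l-1})$. Call the sum $\widehat{\pi}(\varphi)$.

\begin{ass}\label{ass:cost}
There are $\alpha,\gamma,C>0$ such that, for every $l$, one iteration at level $l$
costs at most $Ch_l^{-\gamma}$ and
$|\pi_{h_l}(\varphi)-\pi(\varphi)|\leq Ch_l^\alpha$.
\end{ass}

\begin{cor}
Let $\varphi\in\BL$ and let (A1-3) and Assumption \ref{ass:cost} hold. There is a
$C<+\infty$ such that, for each $\epsilon\in(0,1/2)$, some choice of $L$ and
$N_0,\dots,N_L$ gives
$\E[(\widehat{\pi}(\varphi)-\pi(\varphi))^2]\leq C\epsilon^2$ and
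$$
\mathrm{COST}\leq C\begin{cases}
\epsilon^{-2}, & \beta>\gamma,\\
\epsilon^{-2}|\log\epsilon|^2, & \beta=\gamma,\\
\epsilon^{-2-(\gamma-\beta)/\alpha}, & \beta<\gamma.
\end{cases}
$$
\end{cor}

\begin{proof}
Ratio estimators are biased, so the errors at different levels need not be
orthogonal. We first bound the mean of $e=\Delta(\eta^N)-\Delta(\eta)$, by the
usual argument for importance sampling (cf.~\cite{agapiou}). Keep the notation of
the last proof. Taking expectations in \eqref{eq:identity} with $\mu=\eta^N$, and
using $\eta(u)=\eta(v)=0$, gives
$$
\eta(H_1)\,\E[e]=-\E\big[\{\eta^N(H_1)-\eta(H_1)\}\,e\big]
-\E\big[\{m(\eta^N)-m(\eta)\}\,\eta^N(v)\big].
$$
Here $m(\eta^N)-m(\eta)=\eta^N((\varphi'-m(\eta))H_2)/\eta^N(H_2)$ is a centred
average divided by a number not less than $c$. By Proposition \ref{prop:chain},
both factors in braces have $L^2$ norm at most $CN^{-1/2}$. We have shown that $e$
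and $\eta^N(v)$ have $L^2$ norm at most $C(h')^{\beta/2}N^{-1/2}$. Hence
$|\E[e]|\leq C(h')^{\beta/2}/N$. Level $0$ is unbiased for $\pi_{h_0}(\varphi)$,
with variance at most $C/N_0$. By independence,
\begin{equation}\label{eq:mse}
\E[(\widehat{\pi}(\varphi)-\pi(\varphi))^2]\leq
C\sum_{l=0}^L\frac{h_l^\beta}{N_l}
+C\Big(h_L^\alpha+\sum_{l=0}^L\frac{h_l^{\beta/2}}{N_l}\Big)^2 .
\end{equation}

Summing \eqref{eq:small} over the levels above $l$ gives
$|\pi_{h_l}(\varphi)-\pi(\varphi)|\leq Ch_l^{\beta/2}$. Increasing $\alpha$ only
strengthens the claim, so we may assume $\alpha\geq\beta/2$. Let $L$ be the least
integer with $h_L^\alpha\leq\epsilon$, and take the standard allocation
\cite{cliffe,giles}
$$
N_l=\big\lceil\epsilon^{-2}S\,h_l^{(\beta+\gamma)/2}\big\rceil,\qquad
S=\sum_{l=0}^Lh_l^{(\beta-\gamma)/2}.
$$
Note that $\sum_{l=0}^L h_l^{-\gamma/2}\leq S h_L^{-\beta/2}\leq CS/\epsilon$. The
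two sums in \eqref{eq:mse} are therefore at most $\epsilon^2$ and $C\epsilon$, and
the cost is at most
$C(\epsilon^{-2}S^2+\sum_{l=0}^L h_l^{-\gamma})\leq C\epsilon^{-2}S^2$. In the
three cases $S$ is $\mathcal{O}(1)$, $\mathcal{O}(|\log\epsilon|)$ and
$\mathcal{O}(\epsilon^{-(\gamma-\beta)/(2\alpha)})$ respectively.
\end{proof}

\appendix

\section{Technical Results}

\begin{proposition}\label{prop:chain}
Under (A3), if $f\in\mathcal{B}_b(\mathsf{W})$ and $\eta(f)=0$, then
$\E[\eta^N(f)^2]\leq4\|f\|_2^2/(\xi N)$.
\end{proposition}

\begin{proof}
The measure $K(w,\cdot)-\xi\nu$ is non-negative, has mass $1-\xi$ and is at most
$K(w,\cdot)$. By Cauchy--Schwarz, $(Kf-\xi\nu(f))^2\leq(1-\xi)K(f^2)$. Since $Kf$
is centred and $\eta K=\eta$,
$$
\|Kf\|_2^2\leq\|Kf-\xi\nu(f)\|_2^2\leq(1-\xi)\|f\|_2^2 .
$$
Thus $\|K^kf\|_2\leq\rho^k\|f\|_2$ with $\rho=\sqrt{1-\xi}$, and by stationarity
\[
\E[\eta^N(f)^2]=\frac1{N^2}\sum_{i,j=1}^N\eta\big(f\,K^{|i-j|}f\big)
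\leq\frac{1+\rho}{1-\rho}\,\frac{\|f\|_2^2}{N}
=\frac{(1+\rho)^2\|f\|_2^2}{\xi N}\leq\frac{4\|f\|_2^2}{\xi N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:weights}
Under (A1-2), each $\varphi\in\BL$ satisfies
$\|\varphi H_1-\varphi'H_2\|_2^2\leq C(h')^\beta$ for some $C<+\infty$.
\end{lemma}

\begin{proof}
The function $\varphi\ell$ is a finite product of bounded Lipschitz functions, so
(A2) applies to it. Since $G\geq\underline{C}^{\,n}$,
\[
\|\varphi H_1-\varphi'H_2\|_2^2
=\frac{\Q\big(|\varphi\ell-(\varphi\ell)'|^2/G\big)}{\Q(G)}
\leq\underline{C}^{\,-2n}\,\Q\big(|\varphi\ell-(\varphi\ell)'|^2\big)
\leq C(h')^\beta.\qedhere
\]
\end{proof}

\end{document}
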